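# A Short Proof of the Fault Misidentification Bound for Score-Based Multi-Stream Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the bound of Chen, Moushegian, Tarokh, and Banerjee on the probability that the min-SCUSUM algorithm blames an unaffected stream. A one-step induction shows that such a stream raises its first alarm at a rate of at most $e^{-b}$ per observation, where $b$ is the threshold. By independence, the misidentification probability is then at most $e^{-b}$ times the mean delay of the affected stream. The argument covers every threshold and every change point, and it lowers the leading constant of the original bound.

**Index Terms.** Change detection, CUSUM, fault identification, hazard rate, Hyvärinen score.

## I. Introduction

A system that monitors several data streams must often decide both when a change has occurred and which stream it has affected. A common solution runs one CUSUM statistic [2] per stream and blames the first stream whose statistic reaches a threshold $b$. Warner and Fellouris [3] proved that the misidentification probability of this min-CUSUM rule decays exponentially in $b$, uniformly in the change point.

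For unnormalized models, the log-likelihood ratio can be replaced by a multiple of a difference of Hyvärinen scores [4], [5]. Chen, Moushegian, Tarokh, and Banerjee [1] call the resulting multi-stream rule min-SCUSUM. In the notation recalled below, their main theorem [1, Theorem V.4] states that for $i\ne j$, $b>0$, and $\nu\ge0$,

$$
\begin{aligned}
P_{\nu,j}(D=i\mid T>\nu)&\le P_{\nu,j}(T_i\le T_j\mid T>\nu)\\
&\le e^{-b}(1+b)\Big(1+\frac1{\lambda_jI_j}+\zeta_{ij}(b)\Big),
\end{aligned}\tag{1}
$$

where $\zeta_{ij}(b)\to0$ as $b\to\infty$.

The difficulty is the uniformity in $\nu$, since an unaffected stream may be close to the threshold when the change occurs. The proofs in [1] and [3] estimate how much this head start shortens the stream's mean run length. We instead bound its chance of an alarm at each step, which makes those estimates unnecessary.

The contributions are the following.

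- We prove (1) by one induction, one truncated form of Wald's identity, and one summation. All three are written out, and no result on CUSUM statistics or overshoots is quoted.
- We replace the constant $1+1/(\lambda_jI_j)$ by $1/(\lambda_jI_j)$. The post-change increments need only have a finite positive mean.

Sections II and III describe the model and the algorithm. Section IV proves two lemmas and states the theorem, and Appendix A deduces the theorem from the lemmas. Appendix B, which is not needed for (1), gives an explicit remainder under a second moment condition.

### A. Related Work

Joint detection and isolation was studied by Nikiforov [6] and Lai [7], among others. The closest works are [1] and [3], which share the only proof strategy for (1) that we know. In [1], the error probability is written through a ratio of expected run lengths, and a separate lemma shows that this ratio is well defined for large $b$. The run length from an arbitrary starting point is bounded below using a two-sided sequential test and an overshoot constant. That bound is differentiated and then integrated against the conditional tail of the statistic at time $\nu$. The tail is controlled by a theorem of Pollak and Siegmund [8] and a maximal inequality. The proof also needs a martingale bound on the mean time to false alarm, Wald's identity, and Lorden's overshoot inequality [9]. Of these ingredients, we keep only the tail estimate and Wald's identity, and we prove both directly.

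Our tools are classical. The induction in Lemma IV.1 is Kingman's argument for waiting times in a queue [10], with a conditioning step inserted. Gandy and Lau [11] use a related induction to compare conditioned CUSUM statistics. The conditional tail estimate (5) appears in [1] and [3], and we claim no novelty for it or for its one-step consequence. False alarm probabilities conditioned on survival are an established criterion [12], discussed recently in [13], [14]. Lemma IV.2 is the standard truncation proof of the elementary renewal theorem. The simplification comes from applying the tail estimate at every time after the change, whereas [1] and [3] apply it only at the change point.

Bounds of the form "error probability $\le e^{-b}\times$ expected monitoring time" are known for e-detectors. Examples are the error-over-patience bound of Dandapanthula and Ramdas [15] and the optional-horizon inequality of Ramdas [13], [14]. They give the middle inequality of Theorem IV.3 when $\nu=0$. Since they are unconditional and count time from the start of monitoring, they do not directly give a conditional bound that is uniform in $\nu$.

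## II. Problem Formulation

We use the model of [1]. Stream $i\in\mathcal I=\{1,\dots,d\}$ produces observations $X_{i,1},X_{i,2},\dots$ in $\mathbb R^m$, and all observations are mutually independent. Under $P_\infty$, each $X_{i,n}$ has density $f_i$. Under $P_{\nu,j}$, where $\nu\ge0$ is an integer, the same holds except that $X_{j,n}$ has density $g_j$ for $n>\nu$. The corresponding expectations are $\mathbb E_\infty$ and $\mathbb E_{\nu,j}$, and $\mathbb E_j\triangleq\mathbb E_{0,j}$.

A diagnosis procedure consists of a stopping time $T$ and a decision $D\in\mathcal I$ made at time $T$. It belongs to the class $\mathcal C(\alpha,\beta)$, where $\alpha,\beta\in(0,1)$, if

$$
\mathbb E_\infty[T]\ge\frac1\alpha
\quad\text{and}\quad
\max_{j\in\mathcal I}\sup_{\nu\ge0}P_{\nu,j}(D\ne j\mid T>\nu)\le\beta .
$$

## III. Hyvärinen Score and the min-SCUSUM Algorithm

### A. Hyvärinen Score

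The Hyvärinen score and the Fisher divergence are

$$
\begin{aligned}
S_H(x,q)&\triangleq\tfrac12\|\nabla\log q(x)\|_2^2+\Delta\log q(x),\\
D_F(p\,\|\,q)&\triangleq\tfrac12\,\mathbb E_{X\sim p}\|\nabla\log p(X)-\nabla\log q(X)\|_2^2 .
\end{aligned}
$$

Let $U_i(x)\triangleq S_H(x,f_i)-S_H(x,g_i)$ and $I_i\triangleq D_F(g_i\,\|\,f_i)$. The increment of stream $i$ at time $n$ is $Y_i(n)\triangleq\lambda_iU_i(X_{i,n})$, where $\lambda_i>0$.

We use only two features of the setting of [1]. First, each multiplier is chosen so that

$$
\mathbb E_\infty\big[e^{Y_i(1)}\big]\le1 . \tag{2}
$$

Equality is assumed in [1]. Second, the regularity conditions imposed there are those of Hyvärinen's identity $\mathbb E_{X\sim p}[S_H(X,q)-S_H(X,p)]=D_F(p\,\|\,q)$ [5, Theorem 1], and the divergences $I_j$ are positive and finite. Hence

$$
\mathbb E_j[Y_j(1)]=\lambda_jI_j\in(0,\infty). \tag{3}
$$

### B. Stopping and Diagnosis Rule

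For a threshold $b>0$, set

$$
Z_i(0)=0,\qquad Z_i(n)=\big(Z_i(n-1)+Y_i(n)\big)^+, \tag{4}
$$

and

$$
T_i\triangleq\inf\{n\ge1:Z_i(n)\ge b\},\qquad
T\triangleq\min_{i\in\mathcal I}T_i,\qquad
D\in\arg\max_{i\in\mathcal I}Z_i(T).
$$

Ties may be broken in any way. By (2), a pre-change increment is nonpositive with positive probability. Therefore $P_{\nu,j}(T>\nu)>0$ and $P_\infty(T_i>n)>0$, and the conditional probabilities below are well defined.

## IV. Analysis of the min-SCUSUM Algorithm

In this section, we bound the alarm rate of an unaffected stream and the delay of the affected stream. The misidentification bound is the product of the two.

### A. False Alarm Analysis

**Lemma IV.1.** *For all $i\in\mathcal I$, $b>0$, and $n\ge1$,*

$$
P_\infty(T_i=n)\le e^{-b}\,P_\infty(T_i\ge n).
$$

*Proof.* We show by induction on $n\ge0$ that

$$
P_\infty\big(Z_i(n)\ge x\mid T_i>n\big)\le e^{-x}\quad\text{for all }x\in\mathbb R. \tag{5}
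$$

This is trivial if $x\le0$ or $n=0$. Assume it at time $n-1$, and let $Q\triangleq P_\infty(\,\cdot\mid T_i\ge n)$. Under $Q$, the increment $Y_i(n)$ keeps its law and is independent of $Z_i(n-1)$. Conditioning on $Y_i(n)$ and using (2), we get for $x>0$

$$
Q\big(Z_i(n)\ge x\big)=Q\big(Z_i(n-1)\ge x-Y_i(n)\big)
\le\mathbb E_\infty\big[e^{Y_i(n)-x}\big]\le e^{-x}. \tag{6}
$$

Now $P_\infty(\,\cdot\mid T_i>n)=Q(\,\cdot\mid Z_i(n)<b)$, and this further conditioning can only lower the tail of $Z_i(n)$. Indeed, write $p=Q(Z_i(n)\ge x)$ and $q=Q(Z_i(n)\ge b)<1$. The new tail is $0$ if $x\ge b$, and it is $(p-q)/(1-q)\le p$ if $x<b$. This completes the induction. The lemma is (6) with $x=b$. ∎

*Remark.* The false alarm bound [1, Theorem V.2] also follows. By independence and Lemma IV.1,

$$
P_\infty(T=n)\le\sum_{i\in\mathcal I}P_\infty(T_i=n)\prod_{k\ne i}P_\infty(T_k\ge n)\le d\,e^{-b}P_\infty(T\ge n).
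$$

Summing over $n$ gives $\mathbb E_\infty[T]\ge e^b/d$ when $T$ is almost surely finite. Otherwise $\mathbb E_\infty[T]=\infty$.

### B. Delay Analysis

Let $\mu_j(c)\triangleq\mathbb E_j[\min(Y_j(1),c)]$. By (3) and dominated convergence, $\mu_j(c)$ increases to $\lambda_jI_j$ as $c\to\infty$. Fix $c_j>0$ with $\mu_j(c_j)>0$, and define

$$
K_j(b)\triangleq\frac{b+c}{\mu_j(c)},\qquad\text{where }c=c_j+\sqrt b . \tag{7}
$$

Then $K_j(b)$ is finite for every $b>0$, and $K_j(b)/b\to1/(\lambda_jI_j)$ as $b\to\infty$.

**Lemma IV.2.** *For all $j\in\mathcal I$, $b>0$, and $\nu\ge0$,*

$$
\mathbb E_{\nu,j}[T_j-\nu\mid T>\nu]\le K_j(b).
$$

*Proof.* Work under $Q\triangleq P_{\nu,j}(\,\cdot\mid T>\nu)$. Let $N=T_j-\nu$ and $\xi_k=\min(Y_j(\nu+k),c)$, with $c$ as in (7). Since $Z_j(\nu)\ge0$, the recursion (4) gives, for every integer $1\le n\le N$,

$$
\xi_1+\dots+\xi_n\le Z_j(\nu+n-1)+c<b+c .
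$$

The events $\{T>\nu\}$ and $\{N\ge k\}$ are determined by the observations before time $\nu+k$. So under $Q$, the variable $\xi_k$ has mean $\mu_j(c)$ and is independent of $\{N\ge k\}$. Hence, for every integer $M\ge1$,

$$
\mu_j(c)\sum_{k=1}^MQ(N\ge k)=\mathbb E_Q\Bigg[\sum_{k=1}^{\min(N,M)}\xi_k\Bigg]\le b+c .
$$

Letting $M\to\infty$ gives $\mathbb E_Q[N]\le K_j(b)$. ∎

### C. Probability of False Isolation

**Theorem IV.3.** *For all distinct $i,j\in\mathcal I$, all $b>0$, and all $\nu\ge0$,*

$$
\begin{aligned}
P_{\nu,j}(D=i\mid T>\nu)&\le P_{\nu,j}(T_i\le T_j\mid T>\nu)\\
&\le e^{-b}\,\mathbb E_{\nu,j}[T_j-\nu\mid T>\nu]\\
&\le e^{-b}(1+b)\Big(\frac1{\lambda_jI_j}+\zeta_j(b)\Big),
\end{aligned}\tag{8}
$$

*where*

$$
\zeta_j(b)\triangleq\Big(\frac{K_j(b)}{1+b}-\frac1{\lambda_jI_j}\Big)^+
$$

*is finite, depends on neither $i$ nor $\nu$, and tends to $0$ as $b\to\infty$. In particular, (1) holds.*

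*Proof.* See Appendix A. ∎

The theorem in [1] requires only that $\zeta_{ij}(b)\to0$, but its proof produces a specific remainder. That remainder is a nonnegative overshoot term plus $s_j/(I_j^2(1+b))$, where $s_j\triangleq\mathbb E_j[(U_j(X_{j,1})^+)^2]$. The following corollary implies (1) for this choice as well.

**Corollary IV.4.** *In the setting of Theorem IV.3, if $s_j<\infty$, then*

$$
P_{\nu,j}(T_i\le T_j\mid T>\nu)\le e^{-b}\Big(\frac b{\lambda_jI_j}+\frac{s_j}{I_j^2}\Big).
$$

*Proof.* See Appendix B. ∎

To choose a threshold, sum the second line of (8) over $i\ne j$ and apply Lemma IV.2:

$$
\max_{j\in\mathcal I}\sup_{\nu\ge0}P_{\nu,j}(D\ne j\mid T>\nu)\le(d-1)\,e^{-b}\max_{j\in\mathcal I}K_j(b). \tag{9}
$$

Thus $b=\log(d/\alpha)$ places the procedure in $\mathcal C(\alpha,\beta)$ whenever $\alpha\max_jK_j(b)\le\beta$. For fixed $\beta$, this holds for all sufficiently small $\alpha$.

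*Remark.* Log-likelihood ratios also satisfy (2) and (3), with $\lambda_j=1$ and $I_j$ a positive, finite Kullback–Leibler divergence. Hence (9) gives the single-fault bound [3, Corollary 1.1(i)] without its second moment assumption. Its constant $(d-1)(1+\max_j1/I_j)$ becomes $(d-1)\max_j1/I_j$. The more general Theorem 1 of [3] allows dependent statistics and is not covered by our argument.

## Appendix A. Proof of the Main Theorem

Write $P=P_{\nu,j}$. By Lemma IV.2, $T_j$ is almost surely finite on $\{T>\nu\}$. If $D=i$, then $Z_i(T)\ge b$, so $T_i=T\le T_j$. This proves the first inequality in (8).

For $n>\nu$, the event

$$
B_n\triangleq\{T_j\ge n\}\cap\{T_k>\nu\text{ for all }k\ne i\}
$$

does not involve stream $i$, so it is independent of $T_i$. Stream $i$ has the same law under $P$ as under $P_\infty$. Lemma IV.1 therefore gives

$$
\begin{aligned}
P(T_i=n\le T_j,\ T>\nu)&=P(T_i=n)\,P(B_n)\\
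&\le e^{-b}\,P(T_i\ge n)\,P(B_n)\\
&=e^{-b}\,P(\{T_i\ge n\}\cap B_n)\\
&\le e^{-b}\,P(T_j\ge n,\ T>\nu).
\end{aligned}
$$

Summing over $n>\nu$ and dividing by $P(T>\nu)$ proves the second inequality in (8). The third follows from Lemma IV.2 and the definition of $\zeta_j$. Finally, $\zeta_j(b)\to0$ because $K_j(b)/b\to1/(\lambda_jI_j)$. ∎

## Appendix B. Proof of the Explicit Bound

For Corollary IV.4 only, we use Lorden's inequality, as is done in [1].

**Lorden's inequality** [9, Theorem 1]. *Let $V_n$ be the partial sums of i.i.d. copies of a random variable $Y$ with $\mu=\mathbb E[Y]>0$ and $\mathbb E[(Y^+)^2]<\infty$. For $b\ge0$, let $\tau=\inf\{n\ge1:V_n>b\}$. Then $\mathbb E[V_\tau]\le b+\mathbb E[(Y^+)^2]/\mu$.*

Apply this to $V_n=\sum_{k=1}^nY_j(\nu+k)$ under $Q=P_{\nu,j}(\,\cdot\mid T>\nu)$. The summands are i.i.d. with mean $\lambda_jI_j>0$, so $\tau$ is almost surely finite. By (4), $Z_j(\nu+n)\ge V_n$, and hence $T_j-\nu\le\tau$. Wald's identity for the bounded stopping time $\min(\tau,M)$ gives

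$$
\lambda_jI_j\,\mathbb E_Q[\min(\tau,M)]=\mathbb E_Q\big[V_{\min(\tau,M)}\big]\le\mathbb E_Q[V_\tau]\le b+\frac{\lambda_js_j}{I_j}.
$$

Letting $M\to\infty$ yields $\mathbb E_Q[T_j-\nu]\le b/(\lambda_jI_j)+s_j/I_j^2$. Substituting this into the second line of (8) proves the corollary. ∎
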